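\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title[Outlier rejection by Wasserstein robust least squares]
{Wasserstein distributionally robust least squares on a compact support rejects outliers at the minimax rate}
\author{Claude}
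\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether standard Wasserstein distributionally robust optimisation (DRO), centred at corrupted data and used with the squared loss, recovers the uncorrupted regression function. On an unbounded sample space it does not. We prove that on a compact sample space which contains the clean data with some margin, it does so optimally. For linear regression with noise level $\sigma$, leverage $H$ and a fraction $q\lesssim H^{-2}$ of adversarial outliers, the quadratic transport cost gives error $O(H\sigma\sqrt q)$. This is the minimax rate for gross outliers, and recovery is exact when the clean data are noiseless. No other power $|x-x'|^p$ attains this rate, however the method is tuned. For location in a ball we determine exactly which penalties give exact recovery. As applications, we obtain sub-Gaussian finite-sample bounds and an estimation guarantee for the robust SGLD algorithm of Neufeld, Ng and Zhang.
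\end{abstract}

\maketitle

\section{Introduction}

Let $\Xi\subset\R^m$ be a compact set of data points $x=(z,y)$, let $(f_\theta)_{\theta\in\R^d}$ be a regression model, and let $d_c$ be the optimal transport cost for $c(x,x')=|x-x'|^p$, $p\in[1,\infty)$. For a reference measure $\mu_0\in\mc P(\Xi)$ and parameters $\eta_1\ge0$, $\eta_2>0$, consider the objective
\begin{equation}\label{eq:u}
u(\theta):=\sup_{\mu\in\mc P(\Xi)}\left(\int_\Xi|y-f_\theta(z)|^2\dee\mu-\frac{d_c^2(\mu_0,\mu)}{2\eta_2}\right)+\frac{\eta_1}{2}|\theta|^2 .
\end{equation}
Neufeld, Ng and Zhang \cite{NNZ} give a Stochastic Gradient Langevin Dynamics (SGLD) algorithm for such objectives and bound its optimisation error. They run it on training data containing outliers and observe that, for large $\eta_2$, it predicts clean test data better than its non-robust counterpart.

\medskip
Our aim is to decide whether the minimiser of \eqref{eq:u} really resists outliers. Suppose that $\mu_0$ arises from a clean law $\nu$ by altering a fraction $q$ of its mass arbitrarily. How far is the minimiser from the regression function of $\nu$?

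\medskip
There are good reasons to expect a negative answer. The supremum in \eqref{eq:u} makes large residuals larger, whereas robust estimators discount them. Robust statistics is for this reason associated with min-min problems, in contrast to the min-max problems of DRO \cite{BLLZ,JX}. When $\Xi=\R^m$ and $p=2$, Wasserstein DRO only adds a norm penalty to the root mean squared error \cite{BKM}. For location it returns the mean of the corrupted data, and in regression its excess risk under outliers can be arbitrarily large \cite{NGS}.

\medskip
We show that the compactness of $\Xi$, which serves a technical purpose in \cite{NNZ}, changes the answer. For linear regression and $p=2$ the error is $O(H\sigma\sqrt q)$, where $\sigma$ is the clean noise level and $H$ is the leverage (Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}). Outliers may affect both features and responses, and the tuning does not use $\sigma$. For $\sigma\lesssim\sqrt q$ no procedure has a better dependence on $(H,\sigma,q)$ (Proposition~\ref{prop:lower}). The exponent is essential. For location and $\sigma\le\sqrt q$, the best worst-case error of \eqref{eq:u} is of order
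\[
q\quad\text{if }p<2,\qquad\quad \sigma\sqrt q\quad\text{if }p=2,\qquad\quad \min\{\sigma,q\}\quad\text{if }p>2
\]
(Theorem~\ref{thm:p}). Theorem~\ref{thm:window} gives the exact range of $\eta_2$ for exact recovery of a location in a ball, in every dimension.

\medskip
Earlier guarantees for DRO under contamination rely on a robust loss or on a different ambiguity set. Chen and Paschalidis \cite{CP} use the absolute loss. The closest work is that of Nietert, Goldfeld and Shafiee \cite{NGS}, who introduce a partial transport ball with moment constraints. For location with variance at most $\sigma^2$, their bound for $p=2$ gives excess risk $O(\sigma^2)$. We obtain $O(\sigma^2q)$ with the ordinary ball. Other ambiguity sets are linked to robust statistics in \cite{CVB,DBB}. Recent analyses of Wasserstein robust least squares address Wasserstein shifts \cite{NK} and the connection with adversarial training \cite{SVR}.

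The rate $\sigma\sqrt q$ is classical for estimators designed against outliers, see, e.g., \cite{LM}. So is exact recovery by least absolute deviations \cite{CT}. The mechanism behind our result is Huber's clipping with an estimated scale \cite{Huber}, whose finite-variance theory is developed in \cite{Catoni,WZZZ}. To our knowledge, it has not been observed that unmodified Wasserstein DRO produces this mechanism from the squared loss, or that it attains the optimal rate.

\medskip
We also treat the sigmoid neuron used in \cite{NNZ}. With the isotropic cost, its error can remain of order $q$ for every $\eta_2$. Once the features are given a large weight in the cost, which is only a change of units, the rate $\sigma\sqrt q$ is restored.

\medskip
Section~\ref{sec:main} contains the assumptions and main results, and Section~\ref{sec:app} the applications. Section~\ref{sec:overview} derives the main theorem from four lemmas. All other proofs are in Sections~\ref{sec:p2}--\ref{sec:p4}.

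\medskip
\textbf{Notation.} The Euclidean norm is $|\cdot|$, and $\TV(\mu,\nu):=\sup_B|\mu(B)-\nu(B)|$. Functions of $z$ are also viewed as functions of $x=(z,y)\in\R^{m-1}\times\R$. For $g:\Xi\to\R$, we write $\|g\|$ for the norm in $L^2(\nu)$ and $\Lip(g)$ for the Lipschitz constant. For a random vector, $\|X\|_2:=(\E|X|^2)^{1/2}$. The letter $C$ denotes positive constants that may change from line to line and depend only on the quantities named in the statement being proved.

\section{Assumptions and main results}\label{sec:main}

\subsection{Problem Statement}
Let each $f_\theta$ be continuous and set $U(\theta,x):=|y-f_\theta(z)|^2$. We write $u_0$ for the objective \eqref{eq:u} with $\eta_1=0$. We also consider its counterpart over a Wasserstein ball,
\[
V_\rho(\theta):=\sup\left\{\int_\Xi U(\theta,x)\dee\mu(x):\ \mu\in\mc P(\Xi),\ d_c(\mu_0,\mu)\le\rho^p\right\}.
\]
Unless stated otherwise, $p=2$. We fix a clean law $\nu\in\mc P(\Xi)$ and a target $\theta^*\in\R^d$, with residual $R(x):=y-f_{\theta^*}(z)$. The error of $\theta$ is $\|f_\theta-f_{\theta^*}\|$.

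\subsection{Assumptions}

\begin{assumption}\label{a:clean}
There are $M>0$, $\sigma\ge0$ and $r\in(0,1]$ such that $|R|\le M$ on $\Xi$, $\|R\|\le\sigma$, and for $\nu$-almost every $x$ the closed ball with centre $x$ and radius $rM$ lies in $\Xi$.
\end{assumption}

\begin{assumption}\label{a:affine}
There are $L\ge\omega\ge0$ and $w\in\R^{m-1}$ with $|w|\le L$ and $\Lip(f_{\theta^*}-\langle w,\cdot\rangle)\le\omega$.
\end{assumption}

\begin{assumption}\label{a:tv}
$\TV(\mu_0,\nu)\le q$.
\end{assumption}

\begin{definition}
Let $\Lambda\ge1$ and $\zeta\ge0$. A parameter $\theta$ is $(\Lambda,\zeta)$-regular if $g:=f_\theta-f_{\theta^*}$ satisfies
\[
\max_\Xi|g|\le\Lambda\|g\|,\qquad M\Lip(g)\le\Lambda\|g\|,\qquad\int_\Xi Rg\dee\nu\le\zeta\|g\|.
\]
\end{definition}

\begin{remark}
The roles of these conditions are as follows.
\begin{enumerate}
\item Assumption~\ref{a:clean} leaves room to move the clean points. The outliers may lie anywhere in $\Xi$. Neither $\Xi$ nor the model is required to be convex.
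\item The number $\omega$ measures the non-linearity of the target. It is zero for affine $f_{\theta^*}$.
\item One can take $\zeta=0$ if $R$ is centred given $z$, or if the model is linear and $\theta^*$ is the least squares coefficient of $\nu$. The noise may be asymmetric and heteroscedastic.
\end{enumerate}
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:clean}--\ref{a:tv} hold. There is $C_0\geq1$, depending only on $(r,L)$, with the following property. Let $\rho>0$ satisfy $2M\sqrt q\le\rho\le M/(C_0\Lambda)$, and put
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\Lambda\sigma\rho}{M}+\omega(\sigma+\rho)+\zeta .
\end{equation}
Then every $(\Lambda,\zeta)$-regular $\theta$ with $t:=\|f_\theta-f_{\theta^*}\|>C_0\kappa$ satisfies
\begin{equation}\label{eq:growth}
V_\rho(\theta)-V_\rho(\theta^*)\ \ge\ \frac{\rho\,t^2}{C_0(\sigma+t)} .
\end{equation}
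If $\eta_2=\rho^2\ge\sigma^2$, the same lower bound holds for $u_0(\theta)-u_0(\theta^*)$.
\end{theorem}

By \emph{linear regression} we mean the model $f_\theta(z)=\langle\theta,\phi(z)\rangle$ with $\phi(z):=(z,1)$, where $\Sigma:=\int\phi\phi^T\dee\nu$ is invertible and $\theta^*$ is the least squares coefficient of $\nu$. In this case $L$ denotes a bound on the norm of the slope of $f_{\theta^*}$, and the leverage is
\[
H:=\max_{(z,y)\in\Xi}|\Sigma^{-1/2}\phi(z)|=\sup\Big\{\max_\Xi|g|:\ g\text{ affine in }z,\ \|g\|=1\Big\}.
\]

\begin{corollary}\label{cor:linear}
Consider linear regression under Assumptions \ref{a:clean} and \ref{a:tv}. There is $C$, depending only on $(r,L)$, such that if $0<q\le1/(CH^2)$ and $\rho=2M\sqrt q$, then every minimiser $\hat\theta$ of $V_\rho$ satisfies
\[
\|f_{\hat\theta}-f_{\theta^*}\|\le CH\sigma\sqrt q .
\]
The same holds for $u_0$ with $\eta_2=4M^2q$, provided $\sigma\le2M\sqrt q$. In particular, $\hat\theta=\theta^*$ if $\sigma=0$.
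\end{corollary}

Ordinary least squares can have error of order $HMq$ even when $\sigma=0$. The condition $\sigma\lesssim M\sqrt q$ describes the regime in which $H\sigma\sqrt q$ improves on this. In that regime the corollary is optimal.

\begin{proposition}\label{prop:lower}
Let $\Xi=[-1,1]^2$, $0<q\le h\le1/2$ and $\sigma\le\sqrt q$. There are two clean laws for linear regression, with a common leverage $H\in[h^{-1/2},5h^{-1/2}]$ and $(M,r,L)=(2,1/4,1)$, which satisfy Assumptions \ref{a:clean} and \ref{a:tv} for the same $\mu_0$, and such that every estimate has error at least $H\sigma\sqrt q/20$ under one of them.
\end{proposition}

To compare exponents, take the location model $\Xi=[-1,1]$, $U(\theta,y)=(y-\theta)^2$. Here $u$ has a unique minimiser $\hat\theta$. Define
\[
\mc E_p(q,\sigma):=\inf_{\eta_1\ge0,\ \eta_2>0}\ \sup_{\nu,\,\mu_0}\ \Big|\hat\theta-\int y\dee\nu\Big|,
\]
where $\nu$ ranges over laws on $[-3/4,3/4]$ with variance at most $\sigma^2$, and $\TV(\mu_0,\nu)\le q$.

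\begin{theorem}\label{thm:p}
For every $p\in[1,\infty)$ there is $q_p>0$ such that, for $0<q\le q_p$ and $0\le\sigma\le\sqrt q$,
\[
\mc E_p(q,\sigma)\asymp
\begin{cases}
q,&1\le p<2,\\
\sigma\sqrt q,&p=2,\\
\min\{\sigma,q\},&p>2,
\end{cases}
\]
with constants depending only on $p$. For $p\ne2$, a single pair $(\nu,\mu_0)$ gives the lower bound for all $(\eta_1,\eta_2)$.
\end{theorem}

At $\sigma=q$, for example, the exponent $p=2$ gives error $q^{3/2}$. Every other exponent gives error of order $q$, even with data-dependent tuning.

Our last result identifies all constants in the noiseless location problem, now with a vector-valued observation.

\begin{theorem}\label{thm:window}
Let $\Xi$ be the closed unit ball of $\R^m$, and use the loss $U(\theta,x)=|x-\theta|^2$ with $p=2$. Let $q\in(0,1)$ and $\ell:=|\theta^*|\in(0,1)$. The minimiser of $u_0$ equals $\theta^*$ for every $\mu_0=(1-q)\delta_{\theta^*}+q\chi$, $\chi\in\mc P(\Xi)$, if and only if
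\begin{equation}\label{eq:window}
\frac{q}{1-q}(1+\ell)^2\ \le\ \eta_2\ \le\ 1-\ell^2-q(1+\ell)^2 .
\end{equation}
This interval is non-empty for all sufficiently small $\ell>0$ if and only if $q<(3-\sqrt5)/2\approx0.38$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Corollary~\ref{cor:linear} are proved in Section~\ref{sec:overview}, and the other three results in Section~\ref{sec:p2}.
\end{proof}

\begin{remark}
The location model on $[-1,1]$ with $p=2$ and $\eta_1=0$ shows the mechanism. For a dual multiplier $a>1$, Lemma~\ref{lem:saddle} below shows that the worst-case plan moves $y$ to the projection of $\theta+\frac{a}{a-1}(y-\theta)$ onto $[-1,1]$, and that $\hat\theta$ is the mean of the moved points. This is Huber's estimating equation, with residuals clipped to $\frac{a-1}{a}[-1-\theta,1-\theta]$. The equation determining $a$ acts as the scale equation in Huber's Proposal~2 \cite{Huber}. Thus the adversary amplifies the clean residuals, while the boundary prevents it from amplifying those of the outliers by the same factor. As $\sigma\to0$, it can spend its budget only if $a\downarrow1$, so the clipping level adapts to the noise.
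\end{remark}

\section{Application}\label{sec:app}

\paragraph{\textbf{Corrupted samples}}
Theorem~\ref{thm:main} is deterministic and can be applied with an empirical measure as the clean law. Sampling error is then handled by adding a term of order $n^{-1/2}$ to the radius.

\begin{proposition}\label{prop:sample}
Consider linear regression under Assumption~\ref{a:clean}. Draw $n$ independent points from $\nu$, let an adversary who sees them replace at most $qn$ by points of $\Xi$, and let $\mu_0$ be the resulting empirical measure. Let $\alpha\in(0,1)$ and
\[
\rho^2=12M^2\Big(q+\frac{\log(6/\alpha)}{n}\Big).
\]
There is $C$, depending only on $(r,L)$, such that if $q+\log(6m/\alpha)/n\le1/(CH^2)$, then with probability at least $1-\alpha$ every minimiser $\hat\theta$ of $V_\rho$ satisfies
\[
\|f_{\hat\theta}-f_{\theta^*}\|\le CH\sigma\sqrt{q+\frac{\log(6/\alpha)}{n}} .
\]
The same holds for $u_0$ if $\eta_2=\rho^2\ge6\sigma^2$.
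\end{proposition}

For $m=1$ we have $H=1$, and the bound has the same order as that of the trimmed mean \cite{LM}. It is informative even for $q=0$, because it lacks the term $M\log(1/\alpha)/n$ in Bernstein's bound for the sample mean.

\medskip
\paragraph{\textbf{The sigmoid neuron}}
Let $S(v):=1/(1+e^{-v})$ and $f_\theta(z)=S(\langle\theta,\phi(z)\rangle)$, as in \cite[Section~3]{NNZ}. With the isotropic cost used there, the error need not improve on the order $q$.

\begin{proposition}\label{prop:negative}
Let $\Xi=[-2,-1]\times[-1,1]$ and $\theta^*=(1,0)$. Let $\nu$ be uniform on the two points $(z,S(z))$, $z\in\{-7/4,-3/2\}$, and let $\mu_0=(1-q)\nu+q\delta_{(-1,-1)}$. There is an absolute constant $C$ such that, for all $q\in(0,1)$, $\eta_1\in[0,1]$ and $\eta_2>0$, every local minimiser $\theta$ of $u$ satisfies $|\theta-\theta^*|\ge q/C$.
\end{proposition}

Hence some dependence on $\omega$ in \eqref{eq:kappa} is necessary. It can be made small by using the cost
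\begin{equation}\label{eq:weighted}
c(x,x')=s^2|z-z'|^2+|y-y'|^2,\qquad s\ge1 .
\end{equation}
In the coordinates $(sz,y)$, this is again a problem of the form \eqref{eq:u}.

\begin{proposition}\label{prop:neuron}
Consider the sigmoid neuron with the cost \eqref{eq:weighted}. Let Assumptions \ref{a:clean} and \ref{a:tv} hold, let $R$ be centred given $z$ under $\nu$, and let $\Sigma$ be invertible. There is $C$, depending only on $(\Xi,M,r,\theta^*,\Sigma)$, such that if $\max\{4M^2q,\sigma^2,\eta_1\}\le\eta_2\le1/C$, then for every $\theta$,
\[
\|f_\theta-f_{\theta^*}\|\le C\Big(\sigma+\frac1s\Big)\sqrt{\eta_2}+\frac{u(\theta)-\inf u}{\eta_2}.
\]
\end{proposition}

\begin{proof}
The three propositions are proved in Section~\ref{sec:p3}.
\end{proof}

For $\eta_1>0$ and any $\varepsilon>0$, \cite[Corollary~2.7]{NNZ} states that robust SGLD returns an estimator with $\E[u(\hat\theta_\varepsilon)]-\inf u<\varepsilon$. Suppose that $0<\sigma\le2M\sqrt q$, and take $\eta_1\le\eta_2=4M^2q$, $s\ge1/\sigma$ and $\varepsilon=\sigma q^{3/2}$. For small $q$, Proposition~\ref{prop:neuron} shows that any estimator with this guarantee satisfies $\E\|f_{\hat\theta_\varepsilon}-f_{\theta^*}\|\le C\sigma\sqrt q$.

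\medskip
\paragraph{\textbf{Conclusions}}
The objective \eqref{eq:u} rejects outliers when $p=2$, the support is compact, $\eta_2$ exceeds a multiple of $q$, and the target is nearly affine in the transport metric. Our regression bounds require small $q$, so they do not cover the particular experiment with $q=0.3$ in \cite{NNZ}. We do not claim that the terms involving $\omega$ are sharp. Optimality refers to the class with bounded leverage and noise variance. Since $H\ge\sqrt m$, other estimators may do better under stronger distributional assumptions.

\section{Proof Overview of Main Results}\label{sec:overview}

We start from any transport plan used against $\theta^*$ and turn it into a plan, within the same budget, that does more damage to a competitor $\theta$. We first take a small part of the budget back from the clean points. We then spend it on moving them in proportion to $f_\theta-f_{\theta^*}$.

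Replacing $x$ by $x/M$ and $f_\theta$ by $f_\theta(M\,\cdot)/M$ divides $\sigma,\rho,\zeta,\kappa,t$ by $M$. It divides $\eta_2,V_\rho,u_0$ by $M^2$ and leaves $r,L,\omega,\Lambda$ unchanged. In this section and in Section~\ref{sec:p4} we therefore take $M=1$. Assumptions \ref{a:clean}--\ref{a:tv} are in force, and constants depend only on $(r,L)$. Probability spaces are enlarged when independent randomness is needed. The four lemmas below are proved in Section~\ref{sec:p4}.

\subsection{The Lagrangian at the Critical Multiplier}
Put $A:=|(-w,1)|\ge1$, $e:=(-w,1)/A$ and $K:=A+\omega\le1+2L$. By Assumption~\ref{a:affine},
\begin{equation}\label{eq:R}
|R(x')-R(x)-A\langle e,x'-x\rangle|\le\omega|x'-x|,\qquad x,x'\in\Xi .
\end{equation}
In particular $R$ is $K$-Lipschitz. Define
\[
\Phi(x,x'):=R(x')^2-A^2|x'-x|^2 .
\]
When $\omega=0$, the function $\Phi(x,\cdot)$ is affine along $e$ with slope $2AR(x)$. Clean points can therefore be moved along $e$ with little effect on $\Phi$. The first lemma quantifies this.

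\begin{lemma}\label{lem:phi}
Let $x,x'\in\Xi$, and let $s\in\R$ satisfy $x'-se\in\Xi$. Then
\begin{align}
\Phi(x,x')-\Phi(x,x)&\le2K|R(x)|\,|x'-x|+2K\omega|x'-x|^2,\label{eq:phi1}\\
\Phi(x,x'-se)-\Phi(x,x')&\ge-2AsR(x)-2\omega|s|\big(|R(x)|+2K|x'-x|+K|s|\big).\label{eq:phi2}
\end{align}
\end{lemma}

\subsection{Releasing Part of the Budget}
The loss in the next lemma involves the clean noise level, and not the residuals of the outliers.

\begin{lemma}\label{lem:release}
Let $\rho>0$, $\rho^2\ge2q$ and $\gamma\in(0,1]$. Let $X\sim\mu_0$, and let $X'$ be $\Xi$-valued with $\|X'-X\|_2\le\rho$. There is a $\Xi$-valued $X_1$ with
\[
\|X_1-X\|_2^2\le(1-\gamma/2)\rho^2,\qquad
\E\Phi(X,X_1)\ge\E\Phi(X,X')-2K\gamma\rho(\sigma+\omega\rho).
\]
\end{lemma}

\subsection{Spending the Budget against a Competitor}
The released budget, of order $\gamma\rho^2$, pays for a displacement of order $\sqrt\gamma\rho$.

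\begin{lemma}\label{lem:spend}
In the setting of Lemma~\ref{lem:release}, assume $\Lambda\rho\le r/20$. Let $\theta$ be $(\Lambda,\zeta)$-regular with error $t>0$, and put $\psi:=(f_\theta-f_{\theta^*})/t$. There are a number $b\ge\sqrt\gamma\rho/2$ and a $\Xi$-valued $X_2$ with $\|X_2-X\|_2=\rho$ such that
\begin{align}
\E\Phi(X,X_2)&\ge\E\Phi(X,X_1)-Cb\kappa,\label{eq:s1}\\
\E[R(X_2)\psi(X_2)]&\le-b+C(\kappa+\Lambda\rho^2),\label{eq:s2}\\
\E[\psi(X_2)^2]&\ge1/4.\label{eq:s3}
\end{align}
\end{lemma}

\subsection{The Radius Selected by the Penalty}
The two objectives are related by
\begin{equation}\label{eq:radii}
u_0(\theta)=\sup_{D\ge0}\Big(V_{\sqrt D}(\theta)-\frac{D^2}{2\eta_2}\Big).
\end{equation}

\begin{lemma}\label{lem:radius}
Let $\max\{4q,\sigma^2\}\le\eta_2\le r^2/(64K^4)$. For $\theta=\theta^*$, the supremum in \eqref{eq:radii} is attained at some $D_*\in[\eta_2/2,\,6K^2\eta_2]$. Moreover $u_0(\theta^*)\le16K^4\eta_2$.
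\end{lemma}

\subsection{Proof of Main Results in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:growth} under the weaker lower bound $\rho^2\ge2q$. Take any $(X,X')$ as in Lemma~\ref{lem:release}, let
\[
\sqrt\gamma:=\frac{t}{8K(\sigma+t)},
\]
and construct $X_1$ and $X_2$. Since $\|X_2-X\|_2=\rho\ge\|X'-X\|_2$,
\[
\E[R(X_2)^2]-\E[R(X')^2]\ge\E\Phi(X,X_2)-\E\Phi(X,X').
\]
Expanding $U(\theta,\cdot)=(R-t\psi)^2$ and using Lemmas \ref{lem:release} and \ref{lem:spend}, we find a constant $C_1\ge1$ with
\[
\E U(\theta,X_2)-\E U(\theta^*,X')\ge2tb+\frac{t^2}4-2K\gamma\rho(\sigma+\omega\rho)-C_1\big(b\kappa+t\kappa+t\Lambda\rho^2\big).
\]
Take $C_0\ge\max\{128KC_1,20/r\}$. Then $C_1b\kappa\le tb$, $C_1t\kappa\le t^2/4$ and $\omega\rho\le t$. The right-hand side is therefore at least
\[
\frac{t\sqrt\gamma\rho}{2}-2K\gamma\rho(\sigma+t)-C_1t\Lambda\rho^2
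=\frac{\rho t^2}{\sigma+t}\left(\frac1{32K}-C_1\frac{\Lambda\sigma\rho}{t}-C_1\Lambda\rho\right)
\ge\frac{\rho t^2}{64K(\sigma+t)},
\]
because $\Lambda\sigma\rho/t$ and $\Lambda\rho$ are at most $1/C_0$. As $V_\rho(\theta)\ge\E U(\theta,X_2)$, taking the supremum over $(X,X')$ gives \eqref{eq:growth}.

Now let $\eta_2=\rho^2\ge\max\{4q,\sigma^2\}$. After enlarging $C_0$, Lemma~\ref{lem:radius} applies. The radius $\rho_*:=\sqrt{D_*}$ satisfies $\rho/\sqrt2\le\rho_*\le\sqrt6K\rho$ and $\rho_*^2\ge2q$. By \eqref{eq:radii},
\[
u_0(\theta)-u_0(\theta^*)\ge V_{\rho_*}(\theta)-V_{\rho_*}(\theta^*).
\]
Replacing $\rho$ by $\rho_*$ multiplies $\kappa$ by at most $\sqrt6K$. The first part at radius $\rho_*$ gives the claim, after a final enlargement of $C_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Assumption~\ref{a:affine} holds with $\omega=0$. Let $g$ be affine in $z$. The normal equations give $\int Rg\dee\nu=0$. Since $\Xi$ contains a ball of radius $rM$, we have $rM\Lip(g)\le\max_\Xi|g|\le H\|g\|$. Thus every $\theta$ is $(H/r,0)$-regular, and $\kappa=2H\sigma\sqrt q/r$. By Theorem~\ref{thm:main}, a parameter with error above $C_0\kappa$ has a strictly larger objective than $\theta^*$.
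\end{proof}

\section{Proof of Statements in Section~\ref{sec:main}}\label{sec:p2}

\subsection*{Proof of Proposition~\ref{prop:lower}}
We use the standard two-point argument. Put $y_0:=\sigma/(2\sqrt q)\le1/2$ and
\[
\nu_1:=(1-h)\delta_{(0,0)}+h\delta_{(1/2,0)},\qquad
\nu_2:=\nu_1+q\big(\delta_{(1/2,y_0)}-\delta_{(1/2,0)}\big),\qquad\mu_0:=\nu_1 .
\]
The least squares fits are $0$ and $z\mapsto2qy_0z/h$. Their slopes are at most $1$, their mean squared residuals are at most $qy_0^2\le\sigma^2$, and all atoms lie in $[-1/2,1/2]^2$. Hence the assumptions hold.

For affine $g$ we have $\max_\Xi|g|\le3|g(0)|+2|g(1/2)|\le5h^{-1/2}\|g\|$. The choice $g(z)=z$ shows $H\ge h^{-1/2}$. The two fits are at distance $\frac12\sigma\sqrt{q/h}\ge H\sigma\sqrt q/10$ in the common norm, and the triangle inequality completes the proof.\qed

\medskip
The next two proofs use standard optimality conditions, cf.\ \cite{BDT}. A \emph{plan} is the law $\pi$ of a $\Xi\times\Xi$-valued pair $(X,X')$ with $X\sim\mu_0$. Plans form a convex, weakly compact set, and $u(\theta)=\max_\pi F(\theta,\pi)$, where
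\[
F(\theta,\pi):=\E U(\theta,X')-\frac{(\E|X'-X|^p)^2}{2\eta_2}+\frac{\eta_1}2|\theta|^2 .
\]

\begin{lemma}\label{lem:saddle}
Let $U(\theta,\cdot)$ be continuous. A plan maximises $F(\theta,\cdot)$ if and only if, with $a:=\E|X'-X|^p/\eta_2$,
\begin{equation}\label{eq:best}
X'\in\operatorname*{arg\,max}_{x'\in\Xi}\big(U(\theta,x')-a|x'-X|^p\big)\quad\text{almost surely.}
\end{equation}
If $U(\theta,x)=|x-\theta|^2$, then $\theta$ is the unique minimiser of $u$ if and only if some plan satisfies \eqref{eq:best} and
\begin{equation}\label{eq:mean}
\E[X'-\theta]=\eta_1\theta/2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $F(\theta,\cdot)$ is concave. A plan therefore maximises it if and only if it maximises the linearisation at that plan, namely $\pi'\mapsto\int(U(\theta,x')-a|x'-x|^p)\dee\pi'$. By measurable selection this is \eqref{eq:best}.

For the location loss, $F(\cdot,\pi)$ and $u$ are strongly convex. The minimiser of $F(\cdot,\pi)$ is characterised by \eqref{eq:mean} and lies in a closed ball independent of $\pi$. The minimax theorem on that ball gives a saddle point of $F$, and the first component of any saddle point is the minimiser of $u$.
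\end{proof}

\subsection*{Proof of Theorem~\ref{thm:p}}
Write $\theta=\hat\theta$, let $\theta^*$ be the mean of $\nu$, and take $(X,X')$ and $a$ from Lemma~\ref{lem:saddle}. By \eqref{eq:mean}, $|\theta|\le1$.

\emph{An upper bound for all $p$.} Let $\eta_1=0$. Comparison with the plan $X'=X$ gives $(\E|X'-X|^p)^2\le8\eta_2$. Hence $\theta=\E X'\to\E X$ as $\eta_2\to0$, uniformly in $\mu_0$. This shows $\mc E_p\le2q$.

\emph{The case $p=2$.} Corollary~\ref{cor:linear} with $m=1$, $M=2$, $r=1/8$ and $H=1$ gives the upper bound. For the lower bound, the laws $\delta_0$ and $(1-q)\delta_0+q\delta_{\sigma/(2\sqrt q)}$ are both admissible for $\mu_0=\delta_0$, and their means differ by $\sigma\sqrt q/2$.

\medskip
For both remaining lower bounds we take $\theta^*=1/2$ and $\mu_0=(1-q)\nu+q\delta_{-1}$, with arbitrary $(\eta_1,\eta_2)$. We may assume $\theta>0$. Then $-1$ is the unique maximiser of the loss, so the outliers do not move. Equation \eqref{eq:mean} yields
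\begin{equation}\label{eq:push}
\E[X'-\theta\mid X\ne-1]\ge q .
\end{equation}

\emph{Lower bound for $p<2$.} Let $\nu=\delta_{1/2}$ and $t:=1/2-\theta$. The displacement $s$ of a clean point maximises $J(s):=(t+s)^2-a|s|^p$ on $[-3/2,1/2]$. If $s>0$, then $-2s$ is feasible. The inequalities $J(s)\ge J(-2s)$ and $J(s)\ge J(0)$ give
\[
3s^2-6ts\le(2^p-1)as^p\le(2^p-1)(s^2+2ts).
\]
Hence $(4-2^p)s\le(4+2^{p+1})t$. Whatever the sign of $s$, it follows that $X'-\theta=t+s\le C\max\{t,0\}$. By \eqref{eq:push}, $t\ge q/C$.

\emph{Lower bound for $p>2$.} Assume $\sigma>0$ and $q\le1/6$. Put $B:=1/(2^{p-2}-1)$, $\tau:=\min\{\sigma,q\}/(2+2B)$ and
\[
\nu:=\tfrac34\delta_{1/2-\tau}+\tfrac14\delta_{1/2+3\tau}.
\]
This law is admissible. We claim that $\theta\le1/2-\tau$.

Suppose not. The lower atom then has a negative residual, and any move to the right is strictly worse than the reflected move. Let $s_1\ge0$ be its smallest optimal displacement to the left. Either this move reaches $-1$, so that $s_1\ge1$, or the first-order condition gives $s_1>0$ and $aps_1^{p-2}\ge2$.

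The upper atom has residual less than $4\tau$. Suppose that it has an optimal displacement $s_2>2s_1$ to the right. Since $s_2\le1/2$, the second alternative for $s_1$ holds. The one-sided first-order condition at $s_2$ gives
\[
2(4\tau+s_2)\ge aps_2^{p-1}\ge2^{p-1}s_2,
\]
so $s_2\le4B\tau$. Every optimal displacement of the upper atom to the right is therefore at most $2s_1+4B\tau$. The left-hand side of \eqref{eq:push} is then at most
\[
-\tfrac34s_1+\tfrac14(4\tau+2s_1+4B\tau)\le(1+B)\tau\le q/2,
\]
a contradiction.

\emph{Upper bound for $p>2$.} It remains to show $\mc E_p\le C\sigma$. Let $\eta_1=0$ and $q\le1/2$, and set
\[
s_0(a):=\min\big\{1/4,\,(2/(ap))^{1/(p-2)}\big\},\qquad s_0(0):=1/4 .
\]
Consider $y\in[-3/4,3/4]$ with optimal displacement $s$. Since $p>2$, we have $s\ne0$. If $|s|<1/4$, then reflection shows $s(y-\theta)\ge0$, and the first-order condition reads $ap|s|^{p-1}=2(|y-\theta|+|s|)$. In all cases $|s|\ge s_0(a)$. Therefore
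\[
\tfrac12s_0(a)^p\le a\eta_2\le2^p .
\]
Fix $\eta_2$, depending only on $p$, so small that the first inequality forces $a>4^{p+1}$. Every optimal displacement satisfies $a|s|^p\le4$, hence $|s|<1/4$. Thus each $y\in[-3/4,3/4]$ with $y>\theta$ moves to the right by at least $s_*:=s_0(2^p/\eta_2)$.

Suppose that $\theta<\theta^*-k\sigma$. By Chebyshev's inequality, such points $y$ carry $\mu_0$-mass at least $1-\delta$, where $\delta:=q+k^{-2}$. Then $0=\E[X'-\theta]\ge(1-\delta)s_*-2\delta$. This is impossible when $k$ is large and $q$ is small, both in terms of $p$. The case $\theta>\theta^*+k\sigma$ is symmetric.\qed

\subsection*{Proof of Theorem~\ref{thm:window}}
At $\theta=\theta^*$, the function maximised in \eqref{eq:best} is, up to a term independent of $x'$,
\begin{equation}\label{eq:quad}
(1-a)|x'|^2+2\langle x',aX-\theta^*\rangle .
\end{equation}

\emph{Sufficiency.} We construct a plan satisfying \eqref{eq:best} and \eqref{eq:mean} with $a=1$. For $a=1$, every destination is optimal from $\theta^*$. From $x\ne\theta^*$, the optimal destination is $T(x):=(x-\theta^*)/|x-\theta^*|$. Let $T(\theta^*)$ be any unit vector. Comparison with $x'=x$ gives $|T(x)-x|\le|T(x)-\theta^*|\le1+\ell$.

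Move the outliers by $T$. Then \eqref{eq:mean} holds whenever the clean mass is sent to a law with mean
\[
\bar x:=\frac{\theta^*-q\int T\dee\chi}{1-q}.
\]
Condition \eqref{eq:window} implies $q(1+\ell)\le(1-q)(1-\ell)$, that is, $\ell+2q\le1$. Hence $|\bar x|\le1$.

If the clean mass is sent to $\delta_{\bar x}$, the total cost is at most
\[
q(1+\ell)^2+\frac{q^2(1+\ell)^2}{1-q}=\frac{q}{1-q}(1+\ell)^2 .
\]
If it is sent to a law on the unit sphere with mean $\bar x$, then $\E|X'-\theta^*|^2=1-\ell^2$. In that case the clean mass alone costs at least $1-\ell^2-q(1+\ell)^2$. By \eqref{eq:window}, a mixture of the two plans has cost exactly $\eta_2$, and Lemma~\ref{lem:saddle} applies.

\emph{Necessity.} Let $v:=\theta^*/\ell$ and $\chi=\delta_{\theta^*-sv}$ with $0<s\le1+\ell$. Take a plan from Lemma~\ref{lem:saddle}.

If $a<1$, then $aX-\theta^*$ is a negative multiple of $v$, so \eqref{eq:quad} gives $X'=-v$. If $a>1$, the clean mass stays at $\theta^*$, and the outliers go to the projection of $\theta^*-\frac{a}{a-1}sv$ onto $\Xi$, which differs from $\theta^*$. Both cases contradict \eqref{eq:mean}.

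So $a=1$, the total cost is $\eta_2$, and the outliers go to $-v$ at cost $q(1+\ell-s)^2$. By \eqref{eq:mean} and Jensen's inequality, the clean mass costs at least $q^2(1+\ell)^2/(1-q)$. Its cost also equals $\E|X'-\theta^*|^2-q(1+\ell)^2$, which is at most $1-\ell^2-q(1+\ell)^2$. Letting $s\downarrow0$ gives the lower bound in \eqref{eq:window}, and $s=1+\ell$ gives the upper bound.

Finally, the interval \eqref{eq:window} shrinks strictly as $\ell$ increases. It is therefore non-empty for small $\ell>0$ exactly when $q<(1-q)^2$.\qed

\section{Proof of Statements in Section~\ref{sec:app}}\label{sec:p3}

\subsection*{Proof of Proposition~\ref{prop:sample}}
We use two known inequalities for i.i.d.\ summands.
\begin{itemize}
\item Centred random vectors with $|\xi_i|\le B$ and $\E|\xi_i|^2\le v$ satisfy
$\PP(|\sum_{i\le n}\xi_i|\ge x)\le2\exp(-x^2/(2nv+2Bx/3))$. This follows from \cite[Theorem~3.4]{Pinelis}.
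\item Positive semidefinite $m\times m$ matrices with mean $I_m$ and norm at most $H^2$ have an average $\succeq I_m/2$, except with probability at most $me^{-n/(8H^2)}$. This follows from \cite[Theorem~1.1]{Tropp}.
\end{itemize}

Let $X_i=(Z_i,Y_i)$ be the uncorrupted sample. Put $R_i:=R(X_i)$, $\phi_i:=\Sigma^{-1/2}\phi(Z_i)$, $\lambda:=\log(6/\alpha)/n$, $\tau:=\sigma/\sqrt\lambda$ and $I:=\{i:|R_i|\le\tau\}$. We claim that with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\begin{gathered}
n-|I|\le3\lambda n,\qquad \frac1n\sum_{i\in I}R_i^2\le3\sigma^2,\\
\Big|\frac1n\sum_{i\in I}R_i\phi_i\Big|\le CH\sigma\sqrt\lambda,\qquad\frac1n\sum_{i\le n}\phi_i\phi_i^T\succeq\frac12I_m .
\end{gathered}
\end{equation}
The last bound fails with probability at most $\alpha/2$, by the hypothesis on $n$. The first three are trivial if $\sigma=0$, so let $\sigma>0$.

The variables $W_i:=\min\{R_i^2/\tau^2,1\}$ have mean at most $\lambda$, so $\E e^{\sum W_i}\le e^{2n\lambda}$. Hence $\sum W_i\le3n\lambda$ except with probability $\alpha/6$. This gives the first two bounds.

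The vectors $R_i\phi_i\mathbf 1_{\{i\in I\}}$ have norm at most $H\tau$ and second moment at most $H^2\sigma^2$. As $\E[R_i\phi_i]=0$, their mean has norm at most $H\sigma^2/\tau=H\sigma\sqrt\lambda$. Their average deviates from this mean by at most $C(H\sigma\sqrt\lambda+H\tau\lambda)$, except with probability $\alpha/3$. This proves \eqref{eq:event}.

On this event, let $\nu'$ be the empirical measure of $(X_i)_{i\in I}$. We may assume $3\lambda H^2\le1/4$. Then $|I|\ge n/2$ and $n^{-1}\sum_{i\in I}\phi_i\phi_i^T\succeq I_m/4$, so $\|g\|\le2\|g\|_{L^2(\nu')}$ for affine $g$.

Take $\nu'$ as the clean law and keep $\theta^*$ as the target. Assumptions \ref{a:clean}--\ref{a:tv} hold with noise level $\sqrt6\sigma$, contamination level $q+3\lambda$ and $\omega=0$. Every $\theta$ is $(2H/r,\,CH\sigma\sqrt\lambda)$-regular. Since $\rho^2\ge4M^2(q+3\lambda)$, Theorem~\ref{thm:main} gives the result.\qed

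\subsection*{Proof of Proposition~\ref{prop:negative}}
Let $\theta$ be a local minimiser and $\delta:=|\theta-\theta^*|$. We may assume that $\delta$ is below a small absolute constant. Then $f_\theta'\ge c_1$ and $f_\theta''\ge2c_1$ on $[-2,-1]$, for an absolute $c_1>0$. Write $R_\theta(x):=y-f_\theta(z)$.

By Danskin's theorem, a directional derivative of $u$ is the maximum of the corresponding derivatives of $F(\cdot,\pi)$ over optimal plans. Apply this in the direction $(0,-1)$, and note that the intercept of $\theta$ is at most $\delta$ in absolute value. We obtain a plan satisfying \eqref{eq:best} with
\begin{equation}\label{eq:danskin}
2\,\E\big[R_\theta(X')\,S'(\langle\theta,\phi(Z')\rangle)\big]\ge-\delta .
\end{equation}
The factor $S'$ lies between two positive absolute constants. The point $(-1,-1)$ uniquely maximises the loss, so the outliers stay there and have $R_\theta\le-1$. It suffices to show that $R_\theta(X')\le C\delta$ for clean points, since \eqref{eq:danskin} then gives $q\le C\delta$.

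Let $x$ be a clean point, so that $|R_\theta(x)|\le C\delta$. Let $x'=x+\Delta$ maximise $J(x'):=R_\theta(x')^2-a|x'-x|^2$. We may assume $P:=R_\theta(x')>0$ and $\Delta\ne0$. Since $R_\theta$ decreases in $z$ and increases in $y$, optimality forces $\Delta_z\le0\le\Delta_y$. The first-order conditions give $a\Delta_y\le P$, and either $z'=-2$ or $a|\Delta_z|=Pf_\theta'(z')$. In both cases $|\Delta|\le C|\Delta_z|$.

Put $k:=\max\{1,1/(4|\Delta|)\}$. The point $x-k\Delta$ lies in $\Xi$. For $k=1$ this follows from $z\le-3/2$, $y\ge0$ and the signs of $\Delta$. For $k>1$ it holds because $x$ is at distance at least $1/4$ from the boundary.

The function $s\mapsto R_\theta(x+s\Delta)$ has second derivative at most $-2c_1\Delta_z^2$ on $[-k,1]$. In particular, its derivative at $0$ is at least $P-R_\theta(x)$. Hence
\[
-R_\theta(x-k\Delta)\ge k\big(P-2|R_\theta(x)|+c_1k\Delta_z^2\big).
\]
If $c_1k\Delta_z^2>2|R_\theta(x)|$, then $J(x-k\Delta)>k^2J(x')\ge J(x')$, where we used $J(x')\ge J(x)\ge0$. This contradicts optimality. Therefore $k\Delta_z^2\le C\delta$, which gives $|\Delta|\le C\delta$ and then $P\le C\delta$.\qed

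\subsection*{Proof of Proposition~\ref{prop:neuron}}
In the coordinates $(sz,y)$, Assumptions \ref{a:clean} and \ref{a:tv} hold with the same constants, because $s\ge1$. Lipschitz constants of functions of $z$ do not increase. Assumption~\ref{a:affine} holds with $w=0$, $L=|\theta^*|$ and $\omega=L/s$.

Put $\rho:=\sqrt{\eta_2}$ and $t:=\|f_\theta-f_{\theta^*}\|$. It suffices to find $C_2$ such that, for small $\eta_2$,
\begin{equation}\label{eq:goal}
t>C_2(\sigma+1/s)\rho\quad\Longrightarrow\quad u(\theta)-u(\theta^*)\ge\eta_2t .
\end{equation}

First let $|\theta-\theta^*|\le1$. Since $S'$ is bounded below on bounded sets and $\Sigma$ is invertible, $t\ge\lambda|\theta-\theta^*|$ for a constant $\lambda>0$. The supremum norm and the Lipschitz constant of $f_\theta-f_{\theta^*}$ are at most $C|\theta-\theta^*|$. Thus $\theta$ is $(\Lambda,0)$-regular for a constant $\Lambda$. As $\sigma\le\rho$, we have $\kappa\le C(\sigma+1/s)\rho$.

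For large $C_2$ and small $\rho$, Theorem~\ref{thm:main} applies, and $t/(\sigma+t)\ge\frac12\min\{1,C_2\rho\}=C_2\rho/2$. By convexity of the regulariser,
\[
u(\theta)-u(\theta^*)\ge\frac{C_2}{2C_0}\eta_2t-\eta_1|\theta^*|\,|\theta-\theta^*|\ge\Big(\frac{C_2}{2C_0}-\frac{|\theta^*|}{\lambda}\Big)\eta_2t .
\]
This gives \eqref{eq:goal} for large $C_2$.

Now let $|\theta-\theta^*|>1$. For each $z$, the quantity $|f_\theta(z)-f_{\theta^*}(z)|$ is non-decreasing along rays from $\theta^*$. Hence $\lambda\le t\le1$. Since $R$ is centred given $z$ and $U\le(M+1)^2$,
\[
u(\theta)\ge\int U(\theta,x)\dee\mu_0(x)\ge t^2-(M+1)^2q .
\]
Lemma~\ref{lem:radius} gives $u(\theta^*)\le C\eta_2$. So $u(\theta)-u(\theta^*)\ge\lambda^2-C\eta_2\ge\eta_2t$ when $\eta_2$ is small.\qed

\section{Proof of Statements in Section~\ref{sec:overview}}\label{sec:p4}

The measure $\mu_0\wedge\nu$ has mass at least $1-q$. Given $X\sim\mu_0$, we can therefore choose a \emph{clean event} $\mc C$ with
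\begin{equation}\label{eq:clean}
\PP(\mc C^c)\le q,\qquad\PP(\{X\in\cdot\}\cap\mc C)\le\nu .
\end{equation}
In particular, $\|R(X)\mathbf 1_{\mc C}\|_2\le\sigma$ and $\|R(X)\|_2^2\le\sigma^2+q$.

\subsection*{Proof of Lemma~\ref{lem:phi}}
Inequality \eqref{eq:phi1} follows from $|R(x')|\le|R(x)|+K|x'-x|$ and $K^2-A^2\le2K\omega$.

For \eqref{eq:phi2}, inequality \eqref{eq:R} gives $R(x'-se)^2\ge(R(x')-As)^2-2\omega|s|\,|R(x')-As|$. Also $|x'-se-x|^2=|x'-x|^2-2s\langle e,x'-x\rangle+s^2$. The terms $A^2s^2$ cancel, leaving
\[
\Phi(x,x'-se)-\Phi(x,x')\ge-2As\big(R(x')-A\langle e,x'-x\rangle\big)-2\omega|s|\,|R(x')-As| .
\]
By \eqref{eq:R}, the bracket differs from $R(x)$ by at most $\omega|x'-x|$. Finally, $|R(x')-As|\le|R(x)|+K|x'-x|+K|s|$.\qed

\subsection*{Proof of Lemma~\ref{lem:release}}
Let $X_0:=X'$ if $|X'-X|\le1$, and $X_0:=X$ otherwise. In the second case $\Phi(X,X')\le0\le\Phi(X,X)$, because $|R|\le1\le A$. Hence $\Phi(X,X_0)\ge\Phi(X,X')$.

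Let $B$ be an event of probability $\gamma$, independent of $(X,X',\mathbf 1_{\mc C})$. Set $X_1:=X$ on $B\cap\mc C$, and $X_1:=X_0$ elsewhere. Then
\begin{align*}
\E|X_1-X|^2&=(1-\gamma)\E|X_0-X|^2+\gamma\,\E\big[|X_0-X|^2\mathbf 1_{\mc C^c}\big]\\
&\le(1-\gamma)\rho^2+\gamma q\le(1-\gamma/2)\rho^2 .
\end{align*}
By \eqref{eq:phi1} and the Cauchy--Schwarz inequality,
\[
\E\Phi(X,X_0)-\E\Phi(X,X_1)=\gamma\,\E\big[(\Phi(X,X_0)-\Phi(X,X))\mathbf 1_{\mc C}\big]\le2K\gamma\rho(\sigma+\omega\rho).
\]
This proves the lemma.\qed

\subsection*{Proof of Lemma~\ref{lem:spend}}
Let $G:=\mc C\cap\{|X_1-X|\le r/2\}$ and $\xi:=\psi(X)\mathbf 1_G$. Markov's inequality gives
\[
\PP(G^c)\le q+4\rho^2/r^2\le5\rho^2/r^2 .
\]
By \eqref{eq:clean}, the measure $\nu-\PP(\{X\in\cdot\}\cap G)$ is non-negative, is dominated by $\nu$, and has mass $\PP(G^c)$. Regularity of $\theta$ means that $\|\psi\|=1$, $|\psi|\le\Lambda$, $\Lip(\psi)\le\Lambda$ and $\int R\psi\dee\nu\le\zeta$. Consequently $N:=\E\xi^2$ satisfies $1\ge N\ge1-\Lambda^2\PP(G^c)\ge1/2$, and
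\begin{equation}\label{eq:orth}
\E[\xi R(X)]\le\zeta+\Lambda\sigma\,\PP(G^c)^{1/2}\le C\kappa .
\end{equation}

Put $\rho_1:=\|X_1-X\|_2$ and define
\begin{gather*}
\beta:=\E[\xi\langle e,X_1-X\rangle],\qquad b:=\sqrt{\beta^2+N(\rho^2-\rho_1^2)},\\
k:=\frac{\beta+b}{N},\qquad X_2:=X_1-k\xi e .
\end{gather*}
Since $\beta^2\le N\rho_1^2$ and $\rho^2-\rho_1^2\ge\gamma\rho^2/2$, we have $\sqrt\gamma\rho/2\le b\le\rho$. Since $|\beta|\le b$, we have $0\le k\le4b$.

Outside $G$, $X_2=X_1\in\Xi$. On $G$, $|X_2-X|\le r/2+4\rho\Lambda\le r$, so $X_2\in\Xi$ almost surely by Assumption~\ref{a:clean}. The choice of $k$ gives
\begin{equation}\label{eq:ident}
\E|X_2-X|^2=\rho_1^2-2k\beta+k^2N=\rho^2,\qquad\E[\xi\langle e,X_2-X\rangle]=\beta-kN=-b .
\end{equation}

Apply \eqref{eq:phi2} with $s=k\xi$. By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\[
\E\Phi(X,X_2)-\E\Phi(X,X_1)\ge-Ck\kappa-2\omega k(\sigma+2K\rho+Kk)\ge-Cb\kappa .
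\]
This is \eqref{eq:s1}. Next,
\begin{equation}\label{eq:psi}
\|\psi(X_2)-\xi\|_2\le\Lambda\rho+\Lambda\,\PP(G^c)^{1/2}\le4\Lambda\rho/r\le1/5 .
\end{equation}
Together with $\|\xi\|_2\ge1/\sqrt2$, this gives \eqref{eq:s3}. Finally, \eqref{eq:R}, \eqref{eq:orth} and \eqref{eq:ident} yield
\[
\E[\xi R(X_2)]\le\E[\xi R(X)]-Ab+\omega\rho\le-b+C\kappa .
\]
We have $\|R(X_2)\|_2\le\|R(X)\|_2+K\rho\le\sigma+2K\rho$. By \eqref{eq:psi}, replacing $\xi$ by $\psi(X_2)$ changes the left-hand side by at most $C\Lambda\rho(\sigma+\rho)\le C(\kappa+\Lambda\rho^2)$. This proves \eqref{eq:s2}.\qed

\subsection*{Proof of Lemma~\ref{lem:radius}}
The function $h(D):=V_{\sqrt D}(\theta^*)$ is bounded and non-decreasing. It is concave because plans can be mixed. Since $R$ is $K$-Lipschitz and $h(0)\le\sigma^2+q\le2\eta_2$,
\[
h(D)\le\big(\sqrt{h(0)}+K\sqrt D\big)^2\le4\eta_2+2K^2D .
\]
The first inequality shows that $h$ is continuous at $0$, so a maximiser $D_*$ exists. The maximum is non-negative, hence $D_*^2/(2\eta_2)\le4\eta_2+2K^2D_*$. This forces $D_*\le6K^2\eta_2<r^2$, and therefore
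\[
u_0(\theta^*)\le h(D_*)\le16K^4\eta_2\le r^2/4 .
\]
On $\mc C$, move the response by $r$ in a direction that increases $|R|$. This is feasible by Assumption~\ref{a:clean}, and it shows $h(r^2)\ge(1-q)r^2\ge3r^2/4$. By concavity, the right derivative of $h$ at $D_*$ is at least
\[
\frac{h(r^2)-h(D_*)}{r^2-D_*}\ge\frac12 .
\]
By optimality of $D_*$, this derivative is at most $D_*/\eta_2$. Hence $D_*\ge\eta_2/2$.\qed

\end{document}
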